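# The cost of a pseudo-monotonicity constant: nearly matching complexity bounds for variational inequality problems with Hölder continuous operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest residual that can be guaranteed with $N$ operator evaluations for a pseudo-monotone variational inequality in an infinite-dimensional real Hilbert space. Operators are graded by a constant $\kappa\in[1,\infty]$, where $\kappa=1$ means monotone and $\kappa=\infty$ means pseudo-monotone. Suppose that the operator is $\nu$-Hölder continuous with constant $L$ and that a solution lies within distance $D$ of the starting point. We prove that the optimal worst-case residual is
$$LD^\nu N^{-\nu/2}\min\{1,\kappa N^{-1/2}\},$$
up to constants depending on $\nu$ and a factor $\log^{1+\nu}N$. The logarithmic factor is absent when $\kappa\le N^{(1-\nu)/2}$. The lower bounds hold for all randomized methods. The upper bound is attained by a deterministic projection algorithm that uses $L,\nu,D$ but not $\kappa$; projections are not counted. We also show that, on the whole pseudo-monotone class, the inertial algorithms of Tan and Qin with weights $1/(n+1)$ are optimal up to logarithms if their line search trials are not counted.

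**Keywords** Variational inequality · Pseudo-monotone mapping · Uniformly continuous · Oracle complexity · Lower bound · Projection method

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 68Q17 · 90C60

## 1 Introduction

This paper asks how far projection methods for pseudo-monotone, non-Lipschitz variational inequalities can be accelerated. The problem is to
$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C, \tag{VIP}$$
where $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$ and $A$ is a continuous operator. We measure accuracy by the residual $\operatorname{dist}(0,Ax+N_C(x))$, where $N_C$ is the normal cone. It equals $\|Ax\|$ when $C=\mathcal H$.

We begin with the methods that lead to the question. The extragradient method of Korpelevich [2] is
$$\begin{cases}s_n=P_C(x_n-\lambda Ax_n),\\ x_{n+1}=P_C(x_n-\lambda As_n).\end{cases}\tag{EGM}$$
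The subgradient extragradient method [3] and the projection and contraction method [4] replace its second projection by an explicit step. Tan and Qin [1] built four inertial algorithms on these two schemes. One of them is
$$\begin{cases}q_n=x_n+\delta_n(x_n-x_{n-1}),\\ s_n=P_C(q_n-\beta\lambda_nAq_n),\\ t_n=q_n-\tau\theta_n\big(q_n-s_n-\beta\lambda_n(Aq_n-As_n)\big),\\ x_{n+1}=(1-\zeta_n-\sigma_n)q_n+\sigma_nt_n.\end{cases}\tag{TQ}$$
Here $\theta_n$ is an explicit step length, and $\lambda_n$ is the first number in $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which
$$\lambda_n\|Aq_n-As_n\|\le\phi\|q_n-s_n\|.\tag{1.1}$$
They proved strong convergence for operators that are pseudo-monotone, uniformly continuous and sequentially weakly continuous. They thus relax monotonicity and Lipschitz continuity together. Their evidence for acceleration is numerical, and they give no rate.

The known rates fall into two groups. For pseudo-monotone $\nu$-Hölder operators, Dang and Lan [5] obtained residuals of order $N^{-\nu/2}$. For monotone operators more is possible. Nemirovski [6] obtained $N^{-(1+\nu)/2}$ for the dual gap, which is a weaker measure of accuracy on bounded sets. In the Lipschitz case, anchoring gives the optimal residual $N^{-1}$; see Diakonikolas [7] and Yoon and Ryu [8]. In the Hölder case, Zhang [9] obtained the residuals $N^{-\nu/2}$ and, for $\nu>1/3$, $N^{-(3\nu-1)/2}$, up to logarithms. Other non-Lipschitz monotone problems are treated in [10,11].

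The two groups leave open whether the faster rates need monotonicity itself. To decide this, we put a constant into the definition of pseudo-monotonicity. For $1\le\kappa<\infty$, call $A$ *$\kappa$-pseudo-monotone* on $C$ if
$$\langle Ax,y-x\rangle>0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\frac1\kappa\langle Ax,y-x\rangle,\quad\forall x,y\in C.\tag{1.2}$$
By $\infty$-pseudo-monotone we mean pseudo-monotone. The case $\kappa=1$ is exactly monotonicity, and several standard families of pseudo-monotone operators have finite $\kappa$ (Sect. 4.1). Condition (1.2) is an operator counterpart of relaxed convexity conditions used in minimization [12,13]. As soon as $\kappa>1$, adding a multiple of the identity to $A$ can destroy pseudo-monotonicity. The usual regularization arguments are therefore unavailable.

We determine the optimal residual for every $\kappa$ and every Hölder exponent, up to a logarithmic factor. Each finite $\kappa$ allows the exponent $(1+\nu)/2$, at the cost of a factor $\kappa$. This cost grows until $\kappa$ is about $\sqrt N$, where the rate meets that of [5]. For $\nu<1$ and $N\ge\kappa^{2/(1-\nu)}$, our bounds match up to a constant depending only on $\nu$.

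Section 2 collects the basic tools. Section 3 proves two lower bounds and analyzes the algorithm. Section 4 gives examples and applies the results to the algorithms of [1]. Section 5 concludes.

## 2 Preliminaries

We write $B[c,R]$ for a closed ball, $t_+=\max\{t,0\}$, and $\|\cdot\|_1$ for the $\ell_1$ norm on $\mathbb R^d$. Norms without a subscript are Hilbert norms.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. For $h>0$ and $t\ge0$ it satisfies
$$\omega(h)\min\{1,t/h\}\le\omega(t)\le\omega(h)\max\{1,t/h\}.\tag{2.1}$$
The operator $A$ *has modulus* $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$. Every uniformly continuous operator on a convex set has some modulus.

For a closed convex set $K\subset C$ and $x\in K$, put
$$\operatorname{res}_K(x)=\min\{\|Ax+w\|:w\in N_K(x)\}.$$
If $s=P_K(x-\lambda Ax)$, then $(x-s)/\lambda-Ax\in N_K(s)$. Hence
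$$\operatorname{res}_K(s)\le\|x-s\|/\lambda+\omega(\|x-s\|).\tag{2.2}$$
We also use the sum rule $N_{K\cap B}=N_K+N_B$, valid when $K$ meets the interior of the closed ball $B$ [14, Chap. 16].

Recall that $A$ is pseudo-monotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

**Lemma 2.1** *(i) Every $\kappa$-pseudo-monotone operator is pseudo-monotone.*

*(ii) An operator is $1$-pseudo-monotone if and only if it is monotone.*

*(iii) If $A$ is $\kappa$-pseudo-monotone and $g:C\to[1,\alpha]$, then $x\mapsto g(x)Ax$ is $\alpha\kappa$-pseudo-monotone.*

*Proof* Put $a=\langle Ax,y-x\rangle$ and $b=\langle Ay,y-x\rangle$. Exchanging $x$ and $y$ turns $(a,b)$ into $(-b,-a)$. Pseudo-monotonicity is therefore equivalent to $a>0\Rightarrow b>0$, which gives (i). If $\kappa=1$, then $a\le b$ when $a>0$, and by the exchange also when $b<0$. In the remaining case $a\le0\le b$. The converse in (ii) and assertion (iii) are immediate. □

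We call $y\in K$ a *Minty point* of $K$ if $\langle Ax,x-y\rangle\ge0$ for all $x\in K$. For a pseudo-monotone operator, every solution of (VIP) is a Minty point of $C$. The next fact is classical.

**Lemma 2.2** *If $A$ is continuous and pseudo-monotone, every nonempty bounded closed convex set $K\subset C$ has a Minty point.*

*Proof* Let $S\subset K$ be finite. A continuous operator on a compact convex set in finite dimensions has a solvable variational inequality [15]. So some $y\in\operatorname{conv}S$ satisfies $\langle Ay,x-y\rangle\ge0$, and hence $\langle Ax,x-y\rangle\ge0$, for all $x\in S$. Thus the weakly compact sets $\{y\in K:\langle Ax,x-y\rangle\ge0\}$, $x\in K$, have the finite intersection property. □

For $c\in K$, $R>0$ and an integer $n\ge1$, let $\mathrm{EG}(K,c,R,n)$ denote $n$ steps of (EGM) on $K$ with
$$x_1=c,\qquad h=R/\sqrt n,\qquad\lambda=h/(2\omega(h)).$$
It uses $2n$ evaluations and produces $s_1,\dots,s_n\in K$. The following estimates are versions of those in [5,6].

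**Lemma 2.3** *Let $A$ have modulus $\omega$.*

*(i) If $K\subset B[c,R]$, then*
$$\frac1n\sum_{i=1}^n\langle As_i,s_i-z\rangle\le\frac54R\,\frac{\omega(R/\sqrt n)}{\sqrt n},\quad\forall z\in K.$$

*(ii) If $K$ has a Minty point in $B[c,R]$, then $\min_i\operatorname{res}_K(s_i)\le6\omega(R/\sqrt n)$.*

*Proof* Let $r_i=\|x_i-s_i\|$ and $z\in K$. The projection inequalities and Young's inequality give
$$\begin{aligned}2\lambda\langle As_i,x_{i+1}-z\rangle&\le\|x_i-z\|^2-\|x_{i+1}-z\|^2-\|x_i-x_{i+1}\|^2,\\ 2\lambda\langle Ax_i,s_i-x_{i+1}\rangle&\le\|x_i-x_{i+1}\|^2-r_i^2-\|s_i-x_{i+1}\|^2,\\ 2\lambda\langle As_i-Ax_i,s_i-x_{i+1}\rangle&\le\lambda^2\omega(r_i)^2+\|s_i-x_{i+1}\|^2.\end{aligned}$$
Adding them and using (2.1), we get
$$2\lambda\langle As_i,s_i-z\rangle\le\|x_i-z\|^2-\|x_{i+1}-z\|^2-r_i^2+\tfrac14\max\{h,r_i\}^2.\tag{2.3}$$
In case (i), the right-hand sides sum to at most $R^2+nh^2/4=5R^2/4$. Division by $2\lambda n$ gives the claim.

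In case (ii), take $z$ to be the Minty point. If every $r_i>2h$, summing (2.3) gives $0\le R^2-3nh^2<0$. So some $r_i\le2h$, and (2.2) yields $\operatorname{res}_K(s_i)\le4\omega(h)+\omega(2h)\le6\omega(h)$. □

## 3 Main results

Throughout this section $\mathcal H$ is infinite-dimensional. Fix a modulus $\omega$, a number $D>0$ and $\kappa\in[1,\infty]$. We consider the problems that satisfy the following conditions.

(C1) The set $C\subset\mathcal H$ is closed and convex, and a point $x_0\in C$ is given.

(C2) Problem (VIP) has a solution in $B[x_0,D]$.

(C3) The operator $A:C\to\mathcal H$ is $\kappa$-pseudo-monotone and has modulus $\omega$.

An *$N$-evaluation method* knows $C,x_0,\omega,D,\kappa$. It evaluates $A$ at points $z_1,\dots,z_N\in C$ and returns $z_{N+1}\in C$. Each $z_j$ is a measurable function of a random seed and the earlier answers. All other computation, including projection, is free. Define
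$$\mathcal R_N(\omega,D,\kappa)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb E\operatorname{res}_C(z_{N+1}).$$

All our hard problems have $C=\mathcal H$ and a sequentially weakly continuous operator. They therefore satisfy the assumptions of [1].

### 3.1 The first lower bound

We use the method of hiding coordinates [16], in the form of the robust zero-chains of [17]. A continuous map $F:\mathbb R^d\to\mathbb R^d$ is a *chain of level* $\varepsilon>0$ if, for some $\theta>0$, the following hold.

(a) If $1\le j\le d$ and $|x_i|\le\theta$ for all $i\ge j$, then $F(x)=F(x_1,\dots,x_j,0,\dots,0)$ and $F_i(x)=0$ for all $i>j$.

(b) If $|x_d|\le\theta$, then $\|F(x)\|\ge\varepsilon$.

**Lemma 3.1** *Let $d=N+1$. Let $F$ be a $\kappa$-pseudo-monotone chain of level $\varepsilon$ with a zero of norm at most $Z$. Put $h=D/Z$, and let $\mu>0$ satisfy*
$$\mu\|F(x)-F(y)\|\le\omega(h\|x-y\|),\quad\forall x,y\in\mathbb R^d.$$
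*Then $\mathcal R_N(\omega,D,\kappa)\ge\mu\varepsilon$.*

*Proof* Take $C=\mathcal H$ and $x_0=0$. For orthonormal vectors $u_1,\dots,u_d$, put
$$Ux=\sum_ix_iu_i,\qquad Az=\mu\,UF(U^*z/h).$$
This problem satisfies (C1)–(C3). Since $U^*$ has finite rank, $A$ maps weakly convergent sequences to strongly convergent ones.

Fix a method, a number $\pi\in(0,1)$ and an orthonormal sequence $\{e_n\}$. We choose the vectors $u_j$ while defining a simulated run. Let $\tilde z_1$ be the first query. Suppose that $u_1,\dots,u_{j-1}$ and the random points $\tilde z_1,\dots,\tilde z_j$ are defined. For each $k\le j$ we have $\langle e_n,\tilde z_k\rangle\to0$ pointwise, hence in probability. So we can choose a nonrandom, unused vector $u_j=e_n$ with
$$\Pr\Big(\max_{k\le j}|\langle u_j,\tilde z_k\rangle|>\theta h\Big)\le\pi/d.$$
If $j\le N$, give the method the answer $\mu\sum_{i\le j}F_i(\tilde x)u_i$, where
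$$\tilde x=h^{-1}\big(\langle u_1,\tilde z_j\rangle,\dots,\langle u_j,\tilde z_j\rangle,0,\dots,0\big),$$
and let $\tilde z_{j+1}$ be its next point.

With probability at least $1-\pi$, we have $|\langle u_i,\tilde z_j\rangle|\le\theta h$ for all $i\ge j$. On this event, (a) shows that every simulated answer equals $A\tilde z_j$. By induction, the true run then coincides with the simulated one, and (b) gives $\|Az_{N+1}\|\ge\mu\varepsilon$. Since $\pi$ is arbitrary, the claim follows. □

The next lemma raises the level of a chain at the expense of its constant.

**Lemma 3.2** *Let $F$ be a $\kappa$-pseudo-monotone chain of level $\varepsilon$, and let $\alpha\ge1$. Then*
$$F^\alpha=F+(\alpha-1)P_{B[0,\varepsilon]}\circ F$$
*is an $\alpha\kappa$-pseudo-monotone chain of level $\alpha\varepsilon$ with the same zeros as $F$.*

*Proof* We have $F^\alpha=gF$, where $g(x)\in[1,\alpha]$ depends only on $\|F(x)\|$. This gives (a), the equality of the zero sets and, by Lemma 2.1, the constant. If $\|F(x)\|\ge\varepsilon$, then $\|F^\alpha(x)\|=\|F(x)\|+(\alpha-1)\varepsilon\ge\alpha\varepsilon$. □

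We first apply this to a monotone chain. As in [11], its values lie in a simplex and keep their full mass while the last coordinate is hidden.

**Lemma 3.3** *There is a monotone chain $p$ on $\mathbb R^d$ of level $d^{-1/2}$, with a zero of norm at most $2\sqrt d$, such that*
$$\|p(x)-p(y)\|\le2\min\{1,\|x-y\|\}.$$

*Proof* Put $\xi_i=x_i+2-(i-1)/d$ and $M=\max\{0,\xi_1,\dots,\xi_d\}$. Define
$$M_0=(M-1)_+,\qquad M_i=\max\{M_{i-1},\xi_i\},\qquad p_i(x)=M_i-M_{i-1}.$$
Then $M_d=M$, $p\ge0$ and $\|p\|_1=\min\{M,1\}$. In particular, $p$ vanishes where $\xi=0$.

Mark the corresponding quantities for $y$ by primes, and put $\Delta_i=M_i-M_i'$. We have $\xi_i\le M_i$, with equality when $p_i>0$, and likewise for $y$. Hence
$$\langle p-p',x-y\rangle\ge\sum_{i=1}^d(\Delta_i-\Delta_{i-1})\Delta_i=\tfrac12\|p-p'\|^2+\tfrac12(\Delta_d^2-\Delta_0^2).$$
Since $|\Delta_0|\le|\Delta_d|$, the map $p$ is monotone and $2$-Lipschitz. Also $\|p\|\le1$.

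Take $\theta=1/(2d)$. If $|x_i|\le\theta$ for all $i\ge j$, then $\xi_i\le\xi_j$ for $i>j$, which gives (a). If $|x_d|\le\theta$, then $M\ge1$. So $\|p\|_1=1$, which gives (b). □

**Theorem 3.1** *Let $\omega(t)=Lt^\nu$ with $\nu\in(0,1]$, and let $1\le\kappa\le(N+1)^{(1-\nu)/2}$. Then*
$$\mathcal R_N(\omega,D,\kappa)\ge\tfrac18\,\kappa LD^\nu(N+1)^{-(1+\nu)/2}.$$

*Proof* Let $d=N+1$ and $F=p^\kappa$, in the notation of Lemma 3.2. For $t=\|x-y\|$,
$$\|F(x)-F(y)\|\le2\min\{1,t\}+2\kappa\min\{d^{-1/2},t\}\le2t^\nu+2\kappa d^{-(1-\nu)/2}t^\nu\le4t^\nu.$$
Apply Lemma 3.1 with $\varepsilon=\kappa d^{-1/2}$, $h=D/(2\sqrt d)$ and $\mu=Lh^\nu/4$. □

### 3.2 The second lower bound

Theorem 3.1 does not cover large $\kappa$, and for $\nu=1$ it covers only $\kappa=1$. The reason is that the direction of $p$ turns quickly where $p$ is small. We now construct a chain whose local Lipschitz constant is essentially proportional to its norm. It can be amplified by any factor up to $\sqrt d$ while remaining Lipschitz with an absolute constant.

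Put $\Lambda=2\log(12d)$ and $T=2d\Lambda$, and define
$$\Phi(s)=e^{s_+}-1-s_+,\qquad\psi(s)=\Phi'(s)=e^{s_+}-1.$$
The function $\Phi$ is convex, nondecreasing and continuously differentiable. Moreover,
$$\Phi\le\psi\le2\Phi+1,\qquad\psi'\le\psi+1\ \text{a.e.},\qquad\Phi(\Lambda-2)>T.\tag{3.1}$$
For the last inequality, note that $\Lambda\le5d$. Hence $T\le10d^2$, whereas $\Phi(\Lambda-2)\ge19d^2-5d$.

For $x\in\mathbb R^d$ and $t\le d$, define
$$\sigma_j(t)=\min\{t,0\}+\Lambda\min\{1,(t-j+1)_+\},\qquad\xi_j(x,t)=x_j-1+\sigma_j(t),$$
$$E(x,t)=\sum_{j=1}^d\Phi(\xi_j(x,t))+\Lambda t_+,\qquad v(x,t)=\nabla_xE(x,t)=\big(\psi(\xi_j(x,t))\big)_{j=1}^d.$$
For $t\le0$ all shifts $\sigma_j$ move together. For $t\in[j-1,j]$ only $\sigma_j$ moves, from $0$ to $\Lambda$.

The function $E$ is convex in $x$. Both $E$ and the coordinates of $v$ are continuous and nondecreasing in $t$, and they vanish for sufficiently negative $t$. We may therefore set
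$$t(x)=\max\{t\le d:E(x,t)\le T\},\qquad V(x)=v(x,t(x)).$$
From (3.1) and $E(x,t(x))\le T$ we get
$$\xi_j(x,t(x))<\Lambda\quad\text{for all }j,\qquad\|V(x)\|_1\le2T+d\le3T.\tag{3.2}$$
Since $\Lambda t_+\le T/2$, we also have
$$t(x)<d\ \Longrightarrow\ E(x,t(x))=T\ \text{ and }\ \|V(x)\|_1\ge T/2.\tag{3.3}$$

**Lemma 3.4** *If $t'\le t\le d$ and $E(x,t')\ge d$, then*
$$\|v(x,t)-v(x,t')\|_1\le2\big(E(x,t)-E(x,t')\big).$$

*Proof* The left side equals $\|v(x,t)\|_1-\|v(x,t')\|_1$, so it suffices to compare derivatives at almost every $\tau\in(t',t)$. If $\tau\in(j-1,j)$ with $j\ge1$, then
$$\partial_\tau\|v\|_1=\Lambda\psi'(\xi_j)\le\Lambda(\psi(\xi_j)+1)=\partial_\tau E.$$
If $\tau<0$, then $\partial_\tau E=\|v\|_1\ge E\ge d$. Hence $\partial_\tau\|v\|_1\le\|v\|_1+d\le2\partial_\tau E$. □

Write $\operatorname{lip}F(x)=\limsup_{y\to x}\|F(y)-F(x)\|/\|y-x\|$. A map on $\mathbb R^d$ with $\operatorname{lip}F\le c$ everywhere is $c$-Lipschitz.

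**Lemma 3.5** *For every $x$, $\operatorname{lip}V(x)\le3\|V(x)\|+1$.*

*Proof* Put $t=t(x)$. We claim that, for $y$ near $x$,
$$\|V(y)-v(y,t)\|\le2|E(y,t)-E(x,t)|.\tag{3.4}$$
This is trivial if $t(y)=t$. If $t(y)<t$, then $E(y,t(y))=T\ge E(x,t)$, and Lemma 3.4 at the point $y$ gives (3.4). If $t(y)>t$, then $E(y,t(y))\le T=E(x,t)$. In this case $E(y,t)\ge d$ for $y$ near $x$, so Lemma 3.4 applies again.

The right side of (3.4) is at most $(2\|V(x)\|+o(1))\|y-x\|$. By $\psi'\le\psi+1$,
$$\|v(y,t)-v(x,t)\|\le(\|V(x)\|+1+o(1))\|y-x\|.$$
Adding the two estimates proves the lemma. □

**Lemma 3.6** *The map $V$ is $25\Lambda$-pseudo-monotone on $\mathbb R^d$.*

*Proof* Let $a=\langle V(x),y-x\rangle>0$ and $b=\langle V(y),y-x\rangle$. Put $t=t(x)$ and $t'=t(y)$.

If $t<d$, convexity gives $E(y,t)\ge T+a$, so $t'<t$. Thus $t'\le t$ in every case. If $t'=t$, then $a\le b$, because $v(\cdot,t)$ is the gradient of a convex function.

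Assume now that $t'<t$, so that $E(y,t')=T$. Put $G=\max_j(\sigma_j(t)-\sigma_j(t'))$. We use the identity
$$y_j-x_j=\xi_j(y,t')-\xi_j(x,t)+\sigma_j(t)-\sigma_j(t').\tag{3.5}$$
Together with (3.2), it shows that
$$V_j(x)>0\ \Longrightarrow\ y_j-x_j\le\Lambda+G.\tag{3.6}$$

*Case 1: $G\le3\Lambda$.* Put $\bar v=v(x,t')$ and $\delta=T-E(x,t')\ge0$. Convexity of $E(\cdot,t')$ gives
$$\langle\bar v,y-x\rangle\le\delta\le b.$$
We have $0\le\bar v\le V(x)$ coordinatewise, and we claim that $\|V(x)-\bar v\|_1\le6\delta$. If $\delta\ge T/2$, this follows from (3.2). Otherwise $E(x,t')\ge T/2\ge d$, and it follows from Lemma 3.4. By (3.6),
$$a=\langle\bar v,y-x\rangle+\langle V(x)-\bar v,y-x\rangle\le\delta+24\Lambda\delta\le25\Lambda b.$$

*Case 2: $G>3\Lambda$.* Then $t'<0$, so the numbers $\sigma_j(t')$ are all equal. The numbers $\sigma_j(t)$ differ from each other by at most $\Lambda$. Hence $\sigma_j(t)-\sigma_j(t')\ge G-\Lambda$ for every $j$. By (3.2) and (3.5),
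$$V_j(y)>0\ \Longrightarrow\ y_j-x_j\ge G-2\Lambda\ge G/3.$$
Now (3.3) gives $b\ge TG/6$. On the other hand, (3.2) and (3.6) give $a\le3T(\Lambda+G)\le4TG$. Thus $a\le24b$. □

**Theorem 3.2** *Let $\omega$ be any modulus and $\kappa\in[1,\infty]$. With $d=N+1$ and $\Lambda=2\log(12d)$,*
$$\mathcal R_N(\omega,D,\kappa)\ge\frac1{24}\,\omega\Big(\frac D{\Lambda\sqrt d}\Big)\min\Big\{1,\frac\kappa{25\Lambda\sqrt d}\Big\}.$$

*Proof* Lemmas 3.1 and 3.3, with (2.1), give the lower bound $\omega(D/(2\sqrt d))/(2\sqrt d)$ for every $\kappa$. This settles the case $\kappa<25\Lambda$. Assume that $\kappa\ge25\Lambda$.

First, we show that $F=V/T$ is a chain of level $\varepsilon=1/(2\sqrt d)$, with $\theta=1$. It is continuous by Lemma 3.5. Let $|x_i|\le1$ for all $i\ge j$. Then $E(x,j)\ge\Phi(\Lambda-2)>T$, so $t(x)<j$. For $t\le j$ and $i>j$ we have $\xi_i(x,t)\le0$. These coordinates therefore contribute nothing to $E$ or $v$, which proves (a). Taking $j=d$ and using (3.3) proves (b). Moreover, $F$ vanishes at $-(\Lambda-1)(1,\dots,1)$, whose norm is at most $Z=\Lambda\sqrt d$.

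Next, we amplify $F$. Lemma 3.5 and (3.2) give
$$\|F\|\le3,\qquad\operatorname{lip}F\le3\|F\|+\varepsilon\le10.$$
The projection onto $B[0,\varepsilon]$ is nonexpansive, and its derivative at a point $w$ outside the ball has norm at most $\varepsilon/\|w\|$. Consequently
$$\operatorname{lip}\big(P_{B[0,\varepsilon]}\circ F\big)\le4\varepsilon.$$
Let $\alpha=\min\{\sqrt d,\kappa/(25\Lambda)\}\ge1$. Since $\alpha\varepsilon\le1/2$, the map $F^\alpha$ is $12$-Lipschitz and bounded by $7/2$. Hence
$$\|F^\alpha(x)-F^\alpha(y)\|\le12\min\{1,\|x-y\|\}.$$

Finally, by Lemmas 3.2 and 3.6, $F^\alpha$ is a $\kappa$-pseudo-monotone chain of level $\alpha\varepsilon$. By (2.1), Lemma 3.1 applies with $h=D/Z$ and $\mu=\omega(h)/12$. It gives the stated bound. □

### 3.3 The nested projection algorithm

We turn to the upper bound. The algorithm shrinks the feasible set by intersecting it with smaller and smaller balls. The operator is never modified.

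---

**Algorithm 3.1**

**Initialization:** Choose positive integers $m,n_1,\dots,n_m$ and positive numbers $\delta_1,\dots,\delta_m$ with $\sum_k\delta_k^2\le1/4$. Put $\rho_k=2^{-k}D$, $R_k=\frac23\delta_k\rho_k$, $K_0=C$ and $c_0=x_0$.

**Iterative Steps:** For $k=1,\dots,m$, set $c=c_{k-1}$ and do the following.

**Step 1.** Run $\mathrm{EG}(K_{k-1}\cap B[c,R_k],c,R_k,n_k)$ and form the affine function
$$\chi(z)=\frac1{n_k}\sum_{i=1}^{n_k}\langle As_i,s_i-z\rangle.$$

**Step 2.** Let $c^+$ be the projection of $c$ onto $\{z\in K_{k-1}:\chi(z)\ge0\}$. If $\|c^+-c\|>R_k/2$, replace $c$ by $c^+$ and return to Step 1.

**Step 3.** Set $c_k=c^+$ and $K_k=K_{k-1}\cap B[c_k,\rho_k]$.

**Output:** $\hat x=P_{K_m}\big(c_m-\frac{\rho_m}{\omega(\rho_m)}Ac_m\big)$.

---

**Remark 3.1** Step 2 follows the hyperplane projection idea of Solodov and Svaiter [18], with an averaged half-space. The accumulated balls play the part of the accumulated quadratic terms in the recursive regularization of Allen-Zhu [19]. Unlike those terms, they preserve (1.2).

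**Lemma 3.7** *Suppose that (C1)–(C3) hold. Then Algorithm 3.1 is well defined and uses at most $1+74\sum_{k=1}^mn_k\delta_k^{-2}$ evaluations.*

*Proof* The set $K_{k-1}$ has a Minty point $y^*$ with $\|y^*-c_{k-1}\|\le\rho_{k-1}$. This follows from (C2) if $k=1$, and from Lemma 2.2 otherwise. Every function $\chi$ formed in stage $k$ satisfies $\chi(y^*)\ge0$. So the projection in Step 2 exists, and
$$\|c^+-y^*\|^2\le\|c-y^*\|^2-\|c^+-c\|^2.$$
Step 1 is therefore executed at most $1+4\rho_{k-1}^2/R_k^2=1+36\delta_k^{-2}\le37\delta_k^{-2}$ times. Each execution uses $2n_k$ evaluations, and the output uses one more. □

The next lemma bounds the effect of removing one ball. The constant $\kappa$ multiplies only the new error term, so it is not compounded over the stages. Put
$$\eta_k=\omega(R_k/\sqrt{n_k})/\sqrt{n_k}.$$

**Lemma 3.8** *Suppose that (C1)–(C3) hold with $\kappa<\infty$. Then, for all $y\in K_k$,*
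$$(1-2\delta_k^2)\operatorname{res}_{K_{k-1}}(y)^2\le\operatorname{res}_{K_k}(y)^2+\tfrac{25}2\kappa^2\eta_k^2.$$

*Proof* If $\|y-c_k\|<\rho_k$, the two residuals are equal. Assume that $y=c_k+\rho_ke$ with $\|e\|=1$. Let $c$, $\chi$ and $s_i$ come from the last execution of Step 1 in stage $k$. Then
$$\chi(c_k)\ge0,\qquad\|c_k-c\|\le R_k/2,\qquad\|s_i-c_k\|\le\tfrac32R_k=\delta_k\rho_k.\tag{3.7}$$

The point $z=c_k+\frac12R_ke$ lies on the segment $[c_k,y]$ and belongs to $K_{k-1}\cap B[c,R_k]$. Since $\chi$ is affine, (3.7) and Lemma 2.3(i) give
$$\frac{R_k}{2\rho_k}\chi(y)\le\chi(z)\le\frac54R_k\eta_k.$$
Hence $\langle As_i,s_i-y\rangle\le\frac52\rho_k\eta_k$ for at least one $i$. For this $i$, condition (1.2) yields
$$\langle Ay,s_i-y\rangle\le\tfrac52\kappa\rho_k\eta_k.\tag{3.8}$$

By the sum rule, there are $w\in N_{K_{k-1}}(y)$ and $\mu\ge0$ such that $u=Ay+w$ satisfies $\|u+\mu e\|=\operatorname{res}_{K_k}(y)$. Since $\langle w,s_i-y\rangle\le0$, inequality (3.8) also holds with $u$ in place of $Ay$. Write $s_i-y=(s_i-c_k)-\rho_ke$ and use (3.7) to get
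$$-\langle u,e\rangle\le b:=\tfrac52\kappa\eta_k+\delta_k\|u\|.$$
It follows that
$$\operatorname{res}_{K_k}(y)^2\ge\|u\|^2-2\mu b+\mu^2\ge\|u\|^2-b^2\ge(1-2\delta_k^2)\|u\|^2-\tfrac{25}2\kappa^2\eta_k^2.$$
Since $\operatorname{res}_{K_{k-1}}(y)\le\|u\|$, the lemma is proved. □

**Theorem 3.3** *Suppose that (C1)–(C3) hold with $\kappa<\infty$. Then the output of Algorithm 3.1 satisfies*
$$\operatorname{res}_C(\hat x)^2\le8\,\omega(2^{-m}D)^2+25\kappa^2\sum_{k=1}^m\eta_k^2.$$

*Proof* Since $\|\hat x-c_m\|\le\rho_m$, inequality (2.2) gives $\operatorname{res}_{K_m}(\hat x)\le2\omega(\rho_m)$. The point $\hat x$ lies in every $K_k$. Applying Lemma 3.8 for $k=1,\dots,m$, we obtain
$$\prod_{k=1}^m(1-2\delta_k^2)\cdot\operatorname{res}_C(\hat x)^2\le4\omega(\rho_m)^2+\tfrac{25}2\kappa^2\sum_{k=1}^m\eta_k^2.$$
The product is at least $1-2\sum_k\delta_k^2\ge1/2$. □

**Corollary 3.1** *Suppose that (C1)–(C3) hold with $\kappa<\infty$. Let $0<\epsilon\le\omega(D)$, and let the integer $m\ge1$ satisfy $\omega(2^{-m}D)\le\epsilon/4$. Then a point with residual at most $\epsilon$ can be found with $O(\kappa^2m^3\omega(D)^2\epsilon^{-2})$ evaluations. The implied constant is absolute.*

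*Proof* Take $\delta_k=1/(2\sqrt m)$ and $n_k=\lceil50m\kappa^2\omega(D)^2\epsilon^{-2}\rceil$. Use $\eta_k\le\omega(D)/\sqrt{n_k}$ in Theorem 3.3, and count the evaluations by Lemma 3.7. □

### 3.4 The optimal order for Hölder continuous operators

**Theorem 3.4** *Let $\omega(t)=Lt^\nu$ with $\nu\in(0,1]$, let $\kappa\in[1,\infty]$ and $N\ge2$, and put*
$$\Psi=LD^\nu N^{-\nu/2}\min\{1,\kappa N^{-1/2}\}.$$
*There are an absolute constant $c>0$ and a constant $c_\nu$ depending only on $\nu$ such that*
$$\frac{c\,\Psi}{\log^{1+\nu}N}\le\mathcal R_N(\omega,D,\kappa)\le c_\nu\Psi.$$
*If $\kappa\le N^{(1-\nu)/2}$, then also $\mathcal R_N(\omega,D,\kappa)\ge\Psi/12$. One deterministic method attains the upper bound for all $\kappa$ simultaneously.*

*Proof* The lower bounds follow from Theorems 3.2 and 3.1, since $N+1\le3N/2$.

For the upper bound, let $n\ge2$ and run Algorithm 3.1 with
$$m=\lceil\nu^{-1}\log_2n\rceil,\qquad\delta_k=\frac1{3k},\qquad n_k=\lceil2^{-\nu k/2}n\rceil.$$
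These parameters do not involve $\kappa$, and $\sum_k\delta_k^2<1/4$. By Lemma 3.7, the number of evaluations is at most
$$1+666\sum_{k=1}^mk^2\big(2^{-\nu k/2}n+1\big)\le b_\nu n,$$
where $b_\nu\ge1$ depends only on $\nu$. Moreover,
$$\omega(2^{-m}D)\le LD^\nu/n,\qquad\eta_k=LR_k^\nu n_k^{-(1+\nu)/2}\le2^{-\nu k/2}LD^\nu n^{-(1+\nu)/2}.$$
For finite $\kappa$, Theorem 3.3 gives $\operatorname{res}_C(\hat x)=O_\nu(\kappa LD^\nu n^{-(1+\nu)/2})$.

If $N\ge8b_\nu$, take $n=\lfloor N/(4b_\nu)\rfloor$. Also run $\mathrm{EG}(C,x_0,D,\lfloor N/4\rfloor)$, which by Lemma 2.3(ii) produces a point with residual $O(LD^\nu N^{-\nu/2})$. Evaluate $A\hat x$ and return the candidate with the smallest residual. This uses at most $N$ evaluations and proves the upper bound.

If $2\le N<8b_\nu$, the bound $6LD^\nu$ obtained from $\mathrm{EG}(C,x_0,D,1)$ suffices. □

**Remark 3.2** We compare Theorem 3.4 with earlier work and state its limits.

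(i) For each finite $\kappa$, it raises the exponent $\nu/2$ of [5] to $(1+\nu)/2$, and no larger exponent is possible. For $\nu<1$, this exceeds both residual exponents of [9], which require monotonicity.

(ii) For $\nu=1$, the order $N^{-1}$ of [8] persists for every finite $\kappa$. The factor $\kappa$ is necessary up to $\log^2N$ throughout the range $1\le\kappa\le\sqrt N$.

(iii) A logarithmic gap remains when $\kappa>N^{(1-\nu)/2}$. In particular, for $\nu=1$ and fixed $\kappa$, we determine the order in $N$ but not how its constant depends on $\kappa$.

(iv) Algorithm 3.1 uses $\omega$ and $D$. It projects onto intersections of $C$ with at most $m$ balls or half-spaces, which can cost more than the projections in [1]. Its guarantee concerns the residual, and we do not claim convergence to the minimum-norm solution.

## 4 Examples and applications

### 4.1 Theoretical examples

**Example 4.1** Let $B$ be monotone on $C$, and let $0<\inf_Cg\le\sup_Cg<\infty$. By Lemma 2.1, $gB$ satisfies (1.2) with $\kappa=\sup_Cg/\inf_Cg$. The hard operators of Theorem 3.1 have this form, so that lower bound already holds in this subclass.

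The test operator $(\|x\|+1/(\|x\|+\varphi))x$ of [1, Example 4.3] also has this form on bounded sets. It is in fact monotone, since it is the gradient of a radial function with increasing derivative $r^2+r/(r+\varphi)$.

**Example 4.2** Let $f=p/q$, where $p$ is convex and differentiable and $q$ is affine with $0<\inf_Cq\le\sup_Cq<\infty$. Convexity of $p-f(x)q$ gives
$$q(x)\langle\nabla f(x),y-x\rangle\le q(y)(f(y)-f(x)).$$
Exchanging $x$ and $y$ gives $q(x)(f(y)-f(x))\le q(y)\langle\nabla f(y),y-x\rangle$. Hence $\nabla f$ satisfies (1.2) with $\kappa=(\sup_Cq/\inf_Cq)^2$.

**Example 4.3** Regularization can destroy pseudo-monotonicity for every $\kappa>1$. Given $\mu>0$, choose $1/\mu<x<y<\kappa/\mu$ and a Lipschitz function $A:\mathbb R\to[-\kappa,-1]$ with $Ax=-1$ and $Ay=-\kappa$. By Example 4.1, $A$ is $\kappa$-pseudo-monotone. However, $A+\mu I$ is positive at $x$ and negative at $y$, so it is not pseudo-monotone.

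**Example 4.4** For rough moduli, a finite constant can reduce exponential complexity to polynomial complexity. Let $D=1$, and let $\omega(t)=1/\log(e^2/t)$ for $0<t\le1$ and $\omega(t)=1/2$ for $t\ge1$.

If $\kappa<\infty$, Corollary 3.1 with $m=\lceil6/\epsilon\rceil$ shows that $O(\kappa^2\epsilon^{-5})$ evaluations give a residual at most $\epsilon$. If $\kappa=\infty$, Theorem 3.2 gives $\mathcal R_N\ge c/\log(N+1)$ for an absolute constant $c>0$. Every method then needs $\exp(\Omega(1/\epsilon))$ evaluations.

### 4.2 Application to inertial projection and contraction algorithms

**Proposition 4.1** *Consider any of Algorithms 3.1–3.4 of [1] under the assumptions made there, with $\zeta_n=1/(n+1)$. Let $A$ have modulus $\omega$ on $\mathcal H$, let $N\ge2$, and put $\varrho=\sqrt{(\log N)/N}$. Unless some $s_n$ with $n\le N$ already solves (VIP),*
$$\min_{n\le N}\operatorname{res}_C(s_n)\le c\,(\varrho+\omega(\varrho)).$$
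*The constant $c$ depends only on the parameters (including the viscosity contraction), the starting points and a bound for the norm of a solution $x^*$.*

*Proof* Put $r_n=\|q_n-s_n\|>0$. Inequalities (Eq1), (Eq3), (Eq5), (Eq6) and Lemma 3.4 of [1] give, for each of the four algorithms,
$$c_1r_n^2\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2+c_2\zeta_n,$$
where $c_1,c_2>0$ depend only on the stated data. Summing shows that $\min_{n\le N}r_n=O(\varrho)$.

Suppose that $\lambda_n<\gamma$. Then the trial step $\lambda_n/\ell$ failed the test (1.1). Let $r'$ be the distance from $q_n$ to the corresponding trial point. Since $\lambda\mapsto\|q_n-P_C(q_n-\lambda Aq_n)\|$ is nondecreasing, $r'\ge r_n$. The failed test and (2.1) give
$$\lambda_n>\ell\phi\,r'/\omega(r')\ge\ell\phi\,r_n/\omega(r_n).$$
Whether or not $\lambda_n=\gamma$, inequality (2.2) now yields
$$\operatorname{res}_C(s_n)\le\frac{r_n}{\beta\gamma}+\Big(1+\frac1{\beta\ell\phi}\Big)\omega(r_n).$$
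Choose $n$ with the smallest $r_n$ and use (2.1). □

**Remark 4.1** Fix $\omega$, $D$ and the data in Proposition 4.1. By Theorem 3.2 and (2.1), the bound of the proposition is within a factor $O(\log^{3/2}N)$ of $\mathcal R_N(\omega,D,\infty)$. So, under the assumptions of [1] alone, no choice of inertia or step sizes, and no other method using $N$ evaluations, improves on it by more than this factor. The comparison counts the iterations of [1] and not their line search trials. For Hölder operators with a fixed finite $\kappa$, Theorem 3.4 improves the bound by a factor of order at least $\sqrt N$.

## 5 Conclusions

We graded pseudo-monotone operators by a constant $\kappa$ and determined, up to a logarithmic factor, the optimal residual for Hölder continuous variational inequalities when only operator evaluations are counted. Every finite $\kappa$ permits the exponent $(1+\nu)/2$, while the full pseudo-monotone class permits only $\nu/2$. For $\nu<1$ and $N\ge\kappa^{2/(1-\nu)}$, the dependence on $\kappa$ is linear up to constants depending on $\nu$. It remains open whether the logarithmic gap can be closed in the other ranges, and whether the upper bound can be attained with one projection onto $C$ per evaluation.
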